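\documentclass[12pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ld}{\lambda}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]

\title{An Interior-Point Decomposition Method with Local Complexity Bounds for Separable Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\bf Abstract.} Necoara and Suykens showed that barrier smoothing turns the dual of a separable convex problem into a self-concordant family. The variation of this family is governed by the sum $\nu$ of the parameters $\nu_i$ of all the barriers, and every subsystem has to solve of the order of $\sqrt{\nu}\log(\nu/\epsilon)$ subproblems. We prove a local version of their theorem. If each subsystem has its own smoothing parameter, adjusted by a feedback rule, then the family remains self-concordant and the central path, as seen by subsystem $i$, has length ${\cal O}(\sqrt{\nu_i}\log(\nu/\epsilon))$. This holds for all $i$ at once and for arbitrary linear coupling. The resulting algorithm keeps the usual iteration bound, but calls subsystem $i$ only ${\cal O}(\sqrt{\nu_i}\log(\nu/\epsilon))$ times. Analogous bounds hold for every member of a prescribed family of overlapping groups of subsystems.

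\section{Introduction}

Must a small subsystem work harder merely because it is coupled to many others? This paper shows that, in interior-point decomposition, the rest of the system need only affect a logarithm. We study convex problems in which $N$ subsystems with private objectives and constraints share $m$ linear equations. Examples are routing in data networks \cite{XiaBoy:04}, distributed model predictive control \cite{VenRaw:08} and stochastic programming \cite{Zha:05}.

Extending \cite{KojMeg:93,Zha:05}, Necoara and Suykens \cite{NecSuy:09} added a self-concordant barrier, of parameter $\nu_i$, to the $i$th term of the Lagrangian. Their main result (Theorem 3.1 in \cite{NecSuy:09}) says that the augmented dual functions form a strongly self-concordant family in the sense of \cite{NesNem:94}. With $\nu=\sum_i\nu_i$, accuracy $\epsilon$ is then reached in ${\cal O}(\sqrt\nu\log(\nu/\epsilon))$ Newton iterations, and all subsystems take part in each of them. An inexact version is analyzed in \cite{TraNec:13}.

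Later work reduces the cost of path-following in two ways. The first is to reweight the barriers so that fewer iterations are needed. For linear programs Lee and Sidford \cite{LeeSid:19} replace $\sqrt\nu$ by $\sqrt m$, up to logarithms; see \cite{SonZha:26} for a semidefinite analogue. This gives no gain when $m$ is proportional to $\nu$, as is typical in distributed control. The second way, which goes back to Karmarkar \cite{Kar:84}, is to update a block only after it has moved appreciably. The robust central path methods \cite{CohLee:21,LeeSon:19,DonLee:21} do this for gradients as well as Hessians. For blocks of bounded size they need $N\log(1/\epsilon)$ updates in total, up to logarithms. For subgradient oracles, a total number of calls nearly linear in the sum of the block dimensions is obtained in \cite{DonJia:22}, and a weighted version in \cite{GhaLee:24}. These results bound a \emph{sum} over the subsystems, with weights fixed in advance. They allow an individual subsystem to be called a number of times polynomial in $N$. Indeed, on the usual central path a single two-dimensional block can travel a distance of order $\sqrt N$ (Proposition \ref{p_sharp}).

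We obtain a bound for every subsystem separately. Our contributions are:\\
(i) We construct a family of augmented dual functions which satisfies the inequalities of Theorem 3.1 in \cite{NecSuy:09}, up to absolute constants, and which has in addition a local property. Along its central path each of $M$ prescribed groups $I$ of subsystems travels a distance ${\cal O}(\sqrt{\nu_I}\log(M\nu/\epsilon))$, where $\nu_I=\sum_{i\in I}\nu_i$ (Theorem \ref{th_main}).\\
(ii) We give a deterministic method with ${\cal O}(\sqrt\nu\log(\nu/\epsilon))$ iterations which calls subsystem $i$ only ${\cal O}(\sqrt{\nu_i}\log(\nu/\epsilon))$ times. A call needs one evaluation of derivatives and one factorization, and the subsystem is idle between calls (Theorem \ref{th_alg}).\\
(iii) We show that in a randomized variant each prescribed group takes part in only $\sqrt{\nu_I}$ iterations in expectation, up to logarithms (Theorem \ref{th_alg}).\\
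(iv) We show that the order of the bound in (i) is optimal for small $\epsilon$, and that the bound fails for the family of \cite{NecSuy:09} (Proposition \ref{p_sharp}).

For blocks of bounded size, the guarantee for the busiest subsystem thus drops from $\sqrt N\log(N/\epsilon)$ calls to $\log(N/\epsilon)$. We know of no earlier bound of this kind for general coupling. The number of iterations of the coordinator is not reduced.

Several ingredients are borrowed. Weighted central paths with changing weights are used in \cite{Mad:13,LeeSid:19}, and raising the weight of a congested coordinate is the idea behind \cite{ChrKel:11,Mad:13}. Blockwise proximity to the path and frozen derivatives come from \cite{LeeSon:19,DonLee:21}, and Riemannian length as a measure of complexity from \cite{NesTod:02}. The new step is a feedback with small gain: both the weight and the centering force of a block are driven by the speed of that block. The motion caused by the feedback is then absorbed in one energy estimate, while the logarithm of the weight records the distance travelled.

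Section \ref{s_pf} states the problem. The local self-concordance theorem is proved in Section \ref{s_sc} and the algorithm is analyzed in Section \ref{s_alg}. Applications and lower bounds follow in Section \ref{s_apl}.

As in \cite{NecSuy:09}, a prime stands for differentiation in the smoothing parameter and $\nabla$ for differentiation in the vector argument. A dot stands for differentiation along a curve with parameter $s$. We write $\|\cdot\|$ for the Euclidean norm and $v_I=(v_i)_{i\in I}$. For a positive vector $u$ we put $\|v\|_u^2=\sum_iu_iv_i^2$.

\section{Problem Formulation}
\label{s_pf}

The problem under study is
\begin{align}
\label{scp}
f^*=\min\Big\{f(x):=\sum_{i=1}^Nf_i(x_i):\ \sum_{i=1}^NB_ix_i=b,\ \ x_i\in X_i\ \ \forall i\Big\},
\end{align}
with convex functions $f_i$, convex sets $X_i\subset\rset^{n_i}$ and $B_i\in\rset^{m\times n_i}$. Let $X=\prod_iX_i$ and $B=[B_1\cdots B_N]$.

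\begin{remark}
The model in \cite{NecSuy:09} also has local equations $A_ix_i=a_i$. Parametrizing their solution sets gives \eqref{scp}, and the self-concordance inequalities used below are preserved by this affine substitution.
\end{remark}

Given a barrier $\phi_i$ for $X_i$, put $F_i(t,x_i)=f_i(x_i)+t\phi_i(x_i)$ and
\[
d_i(t,\ld)=\max_{x_i\in\inte X_i}\{-F_i(t,x_i)-\langle\ld,B_ix_i\rangle\}.
\]
In \cite{NecSuy:09} one parameter $t$ serves all the subsystems. We allow a positive vector $\tb=(t_1,\dots,t_N)$ and use the augmented dual function
\begin{align}
\label{dual}
d(\tb,\ld)=\langle\ld,b\rangle+\sum_{i=1}^Nd_i(t_i,\ld).
\end{align}
The subproblems are therefore those of \cite{NecSuy:09}. What changes is the way in which $\tb$ tends to zero.

We also fix a family $\cI$ of $M$ nonempty subsets of $\{1,\dots,N\}$, called \emph{groups}, which contains all the singletons. Groups may overlap arbitrarily. The basic case is that of the singletons alone, with $M=N$.

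\section{Local Self-Concordance of the Augmented Dual Function}
\label{s_sc}

We first collect the facts about self-concordance that we need.

\begin{definition}[\cite{NesNem:94}]
A convex ${\cal C}^3$ function $\psi$ on an open convex set is \emph{$\alpha$-self-concordant} if
$|\nabla^3\psi(x)[h,h,h]|\le\alpha\,(h^T\nabla^2\psi(x)h)^{3/2}$ for all $x,h$. It is a \emph{$\vartheta$-barrier} if it is 2-self-concordant, tends to infinity at the boundary, and $\langle\nabla\psi(x),h\rangle^2\le\vartheta\,h^T\nabla^2\psi(x)h$ for all $x,h$.
\end{definition}

The first inequality implies the corresponding one for three different directions \cite{NesNem:94}. In the next statement $\|\cdot\|_x$ is the norm defined by $\nabla^2\psi(x)$ and $\|\cdot\|_x^*$ is its dual.

\begin{proposition}[\cite{Nes:04}, Sections 4.1--4.3]
\label{p_sc}
Let $\psi$ be 2-self-concordant and $\varrho=\|y-x\|_x$.\\
(i) For $y$ in the domain, $\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle+\varrho-\log(1+\varrho)$.\\
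Suppose also that the domain is bounded and $\psi$ tends to infinity at its boundary. Then $\nabla^2\psi\succ0$, and:\\
(ii) If $\varrho<1$, then $y$ is in the domain, $(1-\varrho)^2\nabla^2\psi(x)\preceq\nabla^2\psi(y)\preceq(1-\varrho)^{-2}\nabla^2\psi(x)$, and
\[
\|\nabla\psi(y)-\nabla\psi(x)\|_x^*\le\frac{\varrho}{1-\varrho},\qquad
\|\nabla\psi(y)-\nabla\psi(x)-\nabla^2\psi(x)(y-x)\|_x^*\le\frac{\varrho^2}{1-\varrho}.
\]
(iii) If $\eta=\|\nabla\psi(x)\|^*_x<1$, then the minimizer $\hat x$ satisfies $\psi(x)-\psi(\hat x)\le-\eta-\log(1-\eta)$ and $\|\hat x-x\|_x\le\eta/(1-\eta)$.\\
(iv) If $\psi$ is a $\vartheta$-barrier, then $\vartheta\ge1$ and $\langle\nabla\psi(x),y-x\rangle\le\vartheta$ for all $y$ in the closure of the domain. \qed
\end{proposition}

The objectives admitted in \cite{NecSuy:09} are linear or quadratic functions, self-concordant functions, and functions on a box which satisfy \eqref{compat} below. The next lemma puts them in a common form.

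\begin{lemma}
\label{l_class}
Let $\phi$ be a $\vartheta$-barrier for a compact convex set $Y$, and let $g\in{\cal C}^3(\inte Y)$ be convex.\\
(i) Suppose that for all $x,h$
\begin{align}
\label{compat}
|\nabla^3g(x)[h,h,h]|\le\beta\,h^T\nabla^2g(x)h\,\sqrt{h^T\nabla^2\phi(x)h},
\end{align}
and let $\kappa=\max\{1,\beta/2\}$. Then $\kappa^2\phi$ is a $\kappa^2\vartheta$-barrier, and $g+t\kappa^2\phi$ is $2/\sqrt t$-self-concordant for all $t>0$.\\
(ii) If $g$ is linear or quadratic, \eqref{compat} holds with $\beta=0$. If $g$ is $\alpha$-self-concordant and $\Omega=\sup g-\inf g<\infty$, it holds with $\beta=2+\alpha^2\Omega$.
\end{lemma}

\begin{proof}
Let $p^2=h^T\nabla^2g(x)h$ and $q^2=h^T\nabla^2\phi(x)h$.

(i) The first claim is immediate. With $\tilde q=\kappa q$, the third differential of $g+t\kappa^2\phi$ is bounded in absolute value by $2p^2\tilde q+2t\tilde q^3\le(2/\sqrt t)(p^2+t\tilde q^2)^{3/2}$.

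(ii) Only the second case, with $\alpha>0$, needs proof. Let $q<1$, so that $x\pm h\in\inte Y$, and choose the sign of $h$ with $\langle\nabla g(x),h\rangle\ge0$. Apply Proposition \ref{p_sc}(i) to $\alpha^2g/4$ and use $\varrho-\log(1+\varrho)\ge(\varrho-1)/2$ with $\varrho=\alpha p/2$. This gives $\alpha p\le2+\alpha^2\Omega=\beta$. By homogeneity $\alpha p\le\beta q$ for all $h$, and so $\alpha p^3\le\beta p^2q$.
\end{proof}

In the model of \cite{NecSuy:09} each $f_i$ is finite on $\rset^{n_i}$, so $\Omega$ is finite. After multiplying each barrier by a constant that depends only on the data of its own subsystem, we may therefore work under the following hypothesis.

\begin{assumption}
\label{ass}
(i) Each $X_i$ is compact with nonempty interior, and $\phi_i$ is a $\nu_i$-barrier for it.\\
(ii) Each $f_i$ is closed, convex and ${\cal C}^3$ on $\inte X_i$, and $F_i(t,\cdot)$ is $2/\sqrt t$-self-concordant for all $t>0$.\\
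(iii) $B$ has full row rank, and $Bx=b$ for some $x\in\inte X$.
\end{assumption}

Recall that $\nu_I=\sum_{i\in I}\nu_i$ and $\nu=\sum_i\nu_i$. Let $H_i=\nabla^2F_i$, evaluated at the maximizer in the definition of $d_i$, and $G_i=B_iH_i^{-1}B_i^T$. Then $\nabla d_i=-B_ix_i$ and $\nabla^2d_i=G_i$. Since $H_i\succeq t\nabla^2\phi_i$, we have
\begin{align}
\label{gradphi}
\nabla\phi_i^TH_i^{-1}\nabla\phi_i\le\nu_i/t.
\end{align}
Three lemmas lead to the main theorem. The first is Theorem 3.1 of \cite{NecSuy:09} for one subsystem. We include the proof because we make no rank assumption on $B_i$.

\begin{lemma}
\label{l_one}
The function $d_i(t,\cdot)$ is $2/\sqrt t$-self-concordant, and for all $h\in\rset^m$
\[
|\langle\nabla d_i',h\rangle|\le\sqrt{\nu_i/t}\,\sqrt{h^TG_ih},\qquad
|h^T\nabla^2d_i'\,h|\le\frac{2\sqrt{\nu_i}+1}{t}\,h^TG_ih.
\]
\end{lemma}

\begin{proof}
Let $y=H_i^{-1}B_i^Th$, so that $y^TH_iy=h^TG_ih$. The derivative of the maximizer in the direction $h$ is $-y$, and its derivative in $t$ is $x_i'=-H_i^{-1}\nabla\phi_i$. Hence, up to sign, the quantities $\nabla^3d_i[h,h,h]$, $\langle\nabla d_i',h\rangle$ and $h^T\nabla^2d_i'h$ are equal to
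\[
\nabla^3F_i[y,y,y],\qquad\langle\nabla\phi_i,y\rangle,\qquad\nabla^3F_i[x_i',y,y]+y^T\nabla^2\phi_i\,y.
\]
The claims follow from Assumption \ref{ass}(ii) and \eqref{gradphi}.
\end{proof}

For $\tb>0$ the function $\sum_iF_i(t_i,x_i)$ has a unique minimizer $x$ subject to $Bx=b$. Its multiplier $\ld$ is unique and minimizes $d(\tb,\cdot)$. This \emph{central point} is determined by
\begin{align}
\label{kkt}
\nabla F_i(t_i,x_i)+B_i^T\ld=0\quad\forall i,\qquad Bx=b,
\end{align}
and it is a ${\cal C}^1$ function of $\tb$ by the implicit function theorem. By convexity and Proposition \ref{p_sc}(iv), the first equation in \eqref{kkt} implies
\begin{align}
\label{gap}
f_i(x_i)+\langle\ld,B_ix_i\rangle\le f_i(y)+\langle\ld,B_iy\rangle+\nu_it_i\qquad\forall y\in X_i.
\end{align}
Summation gives $f(x)-f^*\le\sum_i\nu_it_i$.

When $\tb$ moves along a curve, the central point traces a \emph{central path}. We define the \emph{speed} $v_i\ge0$ of subsystem $i$ by
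\begin{align}
\label{speed}
v_i^2=\frac{\dot x_i^TH_i\dot x_i+\dot\ld^TG_i\dot\ld}{t_i}+\nu_i\Big(\frac{\dot t_i}{t_i}\Big)^2,
\end{align}
and the \emph{length of the path for the group $I$} as $\int\|v_I\|\,ds$. The speed controls the total variation of the $i$th dual function along the path. Indeed, from $\nabla d_i=-B_ix_i$ and $\dot H_i=\nabla^3F_i[\dot x_i]+\dot t_i\nabla^2\phi_i$ we get
\begin{align}
\label{total}
\Big|\frac{d}{ds}\langle\nabla d_i,h\rangle\Big|\le\sqrt{t_i}\,v_i\sqrt{h^TG_ih},\qquad
\Big|\frac{d}{ds}\,h^TG_ih\Big|\le3v_i\,h^TG_ih.
\end{align}
These are the inequalities of Lemma \ref{l_one} with the motion of $\ld$, and hence the influence of all the other subsystems, included.

\begin{lemma}
\label{l_energy}
For every $\tb>0$ and every $\dot\tb$ we have $\sum_it_iv_i^2\le2\sum_i\nu_i\dot t_i^2/t_i$.
\end{lemma}

\begin{proof}
Differentiating \eqref{kkt} gives $H_i\dot x_i+B_i^T\dot\ld=-\dot t_i\nabla\phi_i$ and $B\dot x=0$. Take the squared $H_i^{-1}$-norm of the first equation and sum over $i$. The cross terms add up to $2\langle\dot\ld,B\dot x\rangle=0$. By \eqref{gradphi},
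$\sum_i(\dot x_i^TH_i\dot x_i+\dot\ld^TG_i\dot\ld)\le\sum_i\nu_i\dot t_i^2/t_i$.
\end{proof}

We now introduce the feedback. Each group carries a number $z_I\ge0$, and we set
\begin{align}
\label{weights}
u_i=1+\s_I\|}{\sqrt{\nu_I}},\quad J_i(v)=\sum_{I\ni i}w_I\rho_I(v).
\end{align}
The parameters will be $t_i=tu_i$ for a scalar $t$. Observe that $\sum_i\nu_iu_i=\nu+Z$.

\begin{lemma}
\label{l_gain}
For every $v\in\rset^N$,
\[
\sum_i\frac{\nu_iJ_i(v)^2}{u_i}\le\|v\|_u^2,\qquad\sum_I\nu_Iw_I\rho_I(v)\le\sqrt{\nu+Z}\,\|v\|_u.
\]
\end{lemma}

\begin{proof}
We have $\sum_{I\ni i}w_I\le u_i$. By the Cauchy--Schwarz inequality, $J_i^2\le u_i\sum_{I\ni i}w_I\rho_I^2$. Therefore
\[
\sum_i\frac{\nu_iJ_i^2}{u_i}\le\sum_Iw_I\nu_I\rho_I^2=\sum_iv_i^2\sum_{I\ni i}w_I\le\|v\|_u^2.
\]
The second sum in the statement equals $\sum_i\nu_iJ_i$, and its bound follows from the first by the Cauchy--Schwarz inequality.
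\end{proof}

We can now state the main result. Part (i) is the conclusion of Theorem 3.1 in \cite{NecSuy:09} for the whole problem, up to absolute constants. Part (ii) is the local property.

\begin{theorem}
\label{th_main}
Let Assumption \ref{ass} hold and let $t_0>0$. There is a ${\cal C}^1$ curve $\tb(t)$, $0<t\le t_0$, with $t_i(t_0)=t_0$, $t_i(t)\ge t$ and $\sum_i\nu_it_i(t)\le2\nu t$, for which the following statements hold.\\
(i) The functions $D(t,\ld)=d(\tb(t),\ld)$ are $2/\sqrt t$-self-concordant in $\ld\in\rset^m$ and satisfy
\[
|\langle\nabla D',h\rangle|\le4\sqrt{\nu/t}\,\sqrt{h^T\nabla^2D\,h},\qquad
|h^T\nabla^2D'\,h|\le\frac{11\sqrt\nu}{t}\,h^T\nabla^2D\,h.
\]
The central point $x(t)$ is feasible, and $f(x(t))-f^*\le2\nu t$.\\
(ii) For every $I\in\cI$ and all $0<\tau<t\le t_0$, the length for the group $I$ of the central path between $t$ and $\tau$ is at most
\[
8\sqrt{\nu_I}\,\log\frac{2M\nu\,t}{\tau}.
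\]
\end{theorem}

\begin{proof}
Let $t=t_0e^{-s}$ and $t_i=tu_i$, where $z$ solves
\begin{align}
\label{ode}
\dot z_I=\tfrac18w_I\rho_I(v)-z_I,\qquad z_I(0)=0,
\end{align}
and $v$ is the vector of speeds \eqref{speed}. Equation \eqref{ode} gives
\begin{align}
\label{tdot}
\dot t_i=t\big(1-2u_i+\tfrac18J_i(v)\big).
\end{align}

Since $v$ depends on $\dot\tb$, we must first check that this definition makes sense. Fix $s$ and $z\ge0$. The derivatives $\dot x,\dot\ld$ are linear in $\dot\tb$, so each speed is a seminorm of $\dot\tb$. Let $\Phi(v)$ be the vector of speeds produced by \eqref{tdot}. As $|J_i(v)-J_i(\tilde v)|\le J_i(v-\tilde v)$, Lemmas \ref{l_energy} and \ref{l_gain} give
\[
\|\Phi(v)-\Phi(\tilde v)\|_u\le\tfrac{\sqrt2}{8}\,\|v-\tilde v\|_u.
\]
Thus $\Phi$ has a unique fixed point $v(s,z)$, which is continuous in $(s,z)$. Extend the right-hand side of \eqref{ode} to all $z$ by evaluating it at the positive part of $z$. Peano's theorem gives a ${\cal C}^1$ solution on a maximal interval. It stays nonnegative, because $\dot z_I\ge0$ whenever $z_I\le0$.

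Let $Q^2=\sum_i\nu_i\dot t_i^2/(t\,t_i)$. As long as $Z\le\nu$, equation \eqref{tdot} and the same two lemmas give
\[
Q\le2\sqrt{2\nu}+\tfrac18\|v\|_u,\qquad\|v\|_u\le\sqrt2\,Q.
\]
Hence $Q\le3.5\sqrt\nu$ and $\|v\|_u\le5\sqrt\nu$. By Lemma \ref{l_gain},
\[
\dot Z\le\tfrac18\sqrt{2\nu}\cdot5\sqrt\nu-Z\le0.9\,\nu-Z.
\]
So $Z$ never reaches $\nu$. The solution is therefore bounded and exists for all $s\ge0$. Moreover $\sum_i\nu_it_i=t(\nu+Z)\le2\nu t$, which also gives the bound on $f(x(t))$.

Since $t_i\ge t$, every term of $D(t,\cdot)$ is $2/\sqrt t$-self-concordant, and so is their sum. We have $dt_i/dt=-\dot t_i/t$. Lemma \ref{l_one} and the Cauchy--Schwarz inequality yield
\begin{align*}
|\langle\nabla D',h\rangle|&\le\frac1t\sum_i|\dot t_i|\sqrt{\nu_i/t_i}\,\sqrt{h^TG_ih}\le\frac{Q}{\sqrt t}\sqrt{h^T\nabla^2D\,h},\\
|h^T\nabla^2D'\,h|&\le\frac3t\sum_i\frac{\sqrt{\nu_i}\,|\dot t_i|}{t_i}\,h^TG_ih\le\frac{3Q}{t}\,h^T\nabla^2D\,h.
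\end{align*}
This proves (i).

Finally, \eqref{ode} implies $\frac{d}{ds}\log w_I\ge\frac18\rho_I(v)-1$, while $1/M\le w_I\le Z+1\le2\nu$ for all $s$. Integrating over an interval of length $\log(t/\tau)$ gives $\int\rho_I(v)\,ds\le8\log(2M\nu t/\tau)$, which is (ii).
\end{proof}

\section{Parallel Implementation of a Decomposition Method with Few Calls}
\label{s_alg}

By \eqref{total}, the derivatives supplied by a subsystem stay useful until it has travelled a constant distance. This suggests calling it only then. The difficulty is that stale derivatives leave a small residual in each block. Removing all the residuals at once could push a single block a distance of order $\sqrt N$. We avoid this by removing the residual of a block at a rate proportional to its own speed.

\subsection{Interior-Point Algorithm}

Assumption \ref{ass} remains in force. Set
\[
\delta=\frac1{200},\qquad\sigma=\frac{\delta}{8\sqrt\nu}.
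\]
For $0<\epsilon\le t_0$, let $K$ be the least integer with $4\nu t_0(1-\sigma)^K\le\epsilon$.

The algorithm maintains $x,\ld,t,z$ and $t_i=tu_i$, with the notation \eqref{weights}. A \emph{call} of subsystem $i$ stores $(\bar t_i,\bar x_i)=(t_i,x_i)$, resets a counter $\ell_i$ to zero, and evaluates
\[
\bar H_i=\nabla^2F_i(\bar t_i,\bar x_i),\qquad\bar g_i=\nabla\phi_i(\bar x_i),\qquad r_i=\nabla F_i(\bar t_i,\bar x_i)+B_i^T\ld.
\]
There is no other access to $f_i$ or $\phi_i$. Until the next call we use the norms
\[
|h|_i=(h^T\bar H_ih/\bar t_i)^{1/2},\qquad|q|_i^*=(q^T\bar H_i^{-1}q/\bar t_i)^{1/2}.
\]
By \eqref{gradphi}, $|\bar g_i|_i^*\le\sqrt{\nu_i}/\bar t_i$.

We say that $(t_0,x,\ld)$ is \emph{admissible} if $x\in\inte X$, $Bx=b$, and calls with $t_i=t_0$ return $|r_i|_i^*\le\delta$ for all $i$. Every point of the central path of \cite{NecSuy:09} is admissible. Another way to start is described in Section \ref{s_PI}.

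\begin{algorithm}(Path-Following with Few Calls)\\
\label{alg}
Step 0. \textbf{input}: $\epsilon$ and an admissible $(t_0,x,\ld)$; set $t=t_0$, $z=0$, $v=0$ and call all subsystems\\
Step 1. if $4\nu t\le\epsilon$, call all subsystems and \textbf{output} $(x,\ld)$\\
Step 2. set $t^+=(1-\sigma)t$, $\ z_I^+=(1-\sigma)z_I+\frac1{12}w_I\rho_I(v)$ and $\Delta t_i=t^+u_i^+-t_i$\\
Step 3. solve
\begin{align}
\label{newton}
\bar H_i\Delta x_i+B_i^T\Delta\ld=-\Delta t_i\,\bar g_i-3v_ir_i\quad\forall i,\qquad B\Delta x=0
\end{align}
Step 4. set $x^+=x+\Delta x$, $\ \ld^+=\ld+\Delta\ld$, $\ r_i^+=(1-3v_i)r_i$,
\[
v_i^+=|\Delta x_i|_i+\sqrt{\nu_i}\,|\Delta t_i|/\bar t_i,\qquad\ell_i^+=\ell_i+v_i^+,
\]
and replace every quantity by its new value\\
Step 5. call each subsystem with $\ell_i\ge\delta$ and go to Step 1.
\end{algorithm}

In the \emph{randomized variant}, Step 5 also draws one number $U$, uniform on $[0,1]$ and common to all subsystems. It then calls in addition each $i$ with $U<\chi v_i$, where $\chi=\delta^{-1}\log(NK)$. The next two lemmas hold whatever additional calls are made in Step 5. The first describes the effect of a call.

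\begin{lemma}
\label{l_call}
If $\ell:=\ell_i\le2\delta$, then $x_i\in\inte X_i$. A call then replaces the value $\eta$ of $|r_i|_i^*$ by a value, in the new norm, of at most $e^{2\ell}\eta+2\ell^2$.
\end{lemma}

\begin{proof}
Let $p=|x_i-\bar x_i|_i$ and $q=|t_i/\bar t_i-1|$. By the triangle inequality, $p+q\le\ell$. Proposition \ref{p_sc}(ii), applied to $F_i(\bar t_i,\cdot)/\bar t_i$, gives $x_i\in\inte X_i$.

Steps 3 and 4 preserve the identity
\[
r_i=\nabla F_i(\bar t_i,\bar x_i)+\bar H_i(x_i-\bar x_i)+(t_i-\bar t_i)\bar g_i+B_i^T\ld.
\]
The call therefore adds to $r_i$ the vector
\[
\big[\nabla F_i(\bar t_i,x_i)-\nabla F_i(\bar t_i,\bar x_i)-\bar H_i(x_i-\bar x_i)\big]+(t_i-\bar t_i)\big[\nabla\phi_i(x_i)-\bar g_i\big].
\]
Apply Proposition \ref{p_sc}(ii) to $F_i(\bar t_i,\cdot)/\bar t_i$ and to $\phi_i$, and use $\bar H_i\succeq\bar t_i\nabla^2\phi_i(\bar x_i)$. The old norm of this vector is at most $(p^2+qp)/(1-p)\le\ell^2/(1-\ell)$. Furthermore,
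\[
t_i\nabla^2F_i(t_i,x_i)\succeq(1-q)^2\,\bar t_i\nabla^2F_i(\bar t_i,x_i)\succeq(1-\ell)^2\,\bar t_i\bar H_i.
\]
So the new dual norm is at most $(1-\ell)^{-1}$ times the old one. To conclude, use $(1-\ell)^{-1}\le e^{2\ell}$ and $(1-\ell)^{-2}\le2$.
\end{proof}

\begin{lemma}
\label{l_inv}
Whenever Step 1 is reached, we have $x\in\inte X$, $Bx=b$ and
\[
Z\le\nu,\qquad\|v\|_u\le\delta,\qquad\ell_i<\delta,\qquad|r_i|_i^*\le6\delta\quad\forall i.
\]
\end{lemma}

\begin{proof}
The claims hold initially. Assume that they hold up to the start of iteration $k$, and consider that iteration. Note that $0\le v_i\le\delta$, because $u_i\ge1$.

\emph{Weights.} By Lemma \ref{l_gain}, $Z^+\le(1-\sigma)\nu+\sqrt{2\nu}\,\delta/12\le\nu$, since $\sigma\nu=\delta\sqrt\nu/8$. Next, $u_i^+=u_i-\sigma(u_i-1)+J_i(v)/12$, and so $|\Delta t_i|/t\le2\sigma u_i+J_i(v)/12$. Lemma \ref{l_gain} gives
\begin{align}
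\label{Qdisc}
\Big(\sum_i\frac{\nu_i(\Delta t_i)^2}{t\,t_i}\Big)^{1/2}\le2\sigma\sqrt{2\nu}+\frac{\delta}{12}\le0.44\,\delta.
\end{align}

\emph{Speeds.} Let $\bar u_i=\bar t_i/t$ and $p_i=\sqrt{\nu_i}\,|\Delta t_i|/\bar t_i$. Since $\ell_i<\delta$, we have $|u_i/\bar u_i-1|\le\delta$. The right-hand side of the $i$th equation in \eqref{newton} has norm $|\cdot|_i^*$ at most $p_i+18\delta v_i$. Multiply that equation by $\Delta x_i^T/t$ and sum over $i$. The terms in $\Delta\ld$ cancel, and the Cauchy--Schwarz inequality gives
\[
\Big(\sum_i\bar u_i|\Delta x_i|_i^2\Big)^{1/2}\le\|p\|_{\bar u}+18\delta\|v\|_{\bar u}.
\]
Together with \eqref{Qdisc} and $18\delta=0.09$, this yields
\[
\|v^+\|_{\bar u}\le2\|p\|_{\bar u}+0.09\|v\|_{\bar u}\le0.88\,\delta\sqrt{1+\delta}+\frac{0.09\,\delta}{\sqrt{1-\delta}}\le0.98\,\delta.
\]
As $\bar u_i\ge1/(1+\delta)$, we get $v_i^+\le\delta$ and $\ell_i^+<2\delta$. Hence $x^+\in\inte X$ by Lemma \ref{l_call}, and $Bx^+=b$ by \eqref{newton}. Also $u_i^+\le\bar u_i(1+2\delta)/(1-\sigma)$, so that $\|v^+\|_{u^+}\le\delta$. Step 5 restores $\ell_i<\delta$.

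\emph{Residuals.} Fix $i$. Let $v_i^l\le\delta$ be the speed computed in iteration $l$, with $v_i^0=0$. Put $L_l=v_i^1+\dots+v_i^l$, with $L_0=L_{-1}=0$. Suppose that $i$ has been called at the end of iterations $0=k_0<k_1<\dots\le k$, and let $\ell^{(j)}=L_{k_j}-L_{k_{j-1}}\le2\delta$.

Step 4 of iteration $l$ multiplies $|r_i|_i^*$ by at most $\exp(-3v_i^{l-1})$. By Lemma \ref{l_call}, the call in iteration $k_j$, $j\ge1$, multiplies it by at most $\exp(2\ell^{(j)})$ and then adds at most $4\delta\ell^{(j)}$. The product of all the factors applied after the call in iteration $k_j$ is at most
\[
\exp\big(2(L_k-L_{k_j})-3(L_{k-1}-L_{k_j-1})\big)\le\exp\big(3\delta-(L_k-L_{k_j})\big).
\]
Since $\ell^{(j)}e^{L_{k_j}}\le e^{2\delta}(e^{L_{k_j}}-e^{L_{k_{j-1}}})$, at the end of iteration $k$ we have
\[
|r_i|_i^*\le e^{3\delta}\Big(\delta+4\delta\sum_{j\ge1}\ell^{(j)}e^{L_{k_j}-L_k}\Big)\le e^{3\delta}(\delta+4\delta e^{2\delta})\le6\delta.\qedhere
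\]
\end{proof}

\begin{theorem}
\label{th_alg}
Let Assumption \ref{ass} hold, let $0<\epsilon\le t_0$, and put $\Lambda=\log(9M\nu^2t_0/\epsilon)$.\\
(i) Both variants of Algorithm \ref{alg} stop after $K\le1+1600\sqrt\nu\log(4\nu t_0/\epsilon)$ iterations. The output is feasible and satisfies $f(x)-f^*\le\epsilon$.\\
(ii) The deterministic variant calls each subsystem $i$ at most $2+2600\sqrt{\nu_i}\,\Lambda$ times.\\
(iii) In the randomized variant, for each $I\in\cI$, the expected number of iterations in which Step 5 calls some member of $I$ is at most $1+2600\sqrt{\nu_I}\,\Lambda\log(NK)$.
\end{theorem}

\begin{proof}
(i) The bound on $K$ follows from $1-\sigma\le e^{-\sigma}$, and feasibility from Lemma \ref{l_inv}. The final calls may be regarded as additional calls in the last Step 5. Thus, with $l_i=f_i+\langle\ld,B_i\,\cdot\,\rangle$, the gradient of $l_i/t_i+\phi_i$ at $x_i$ has dual local norm at most $\eta=6\delta$. Let $\hat x_i$ minimize this function. By Proposition \ref{p_sc}(ii) and (iii), the value at $x_i$ exceeds the minimum by at most $\eta^2$, and $x_i-\hat x_i$ has local norm at most $2\eta$ at $\hat x_i$. Hence
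\[
\phi_i(\hat x_i)-\phi_i(x_i)\le\langle\nabla\phi_i(\hat x_i),\hat x_i-x_i\rangle\le2\eta\sqrt{\nu_i},
\]
and so $l_i(x_i)\le l_i(\hat x_i)+\nu_it_i$. Inequality \eqref{gap} applies to $\hat x_i$, and we obtain $l_i(x_i)\le l_i(x_i^*)+2\nu_it_i$ for a solution $x^*$ of \eqref{scp}. Summation gives $f(x)-f^*\le2t(\nu+Z)\le\epsilon$.

(ii) Step 2 gives $w_I^+\ge(1-\sigma)(1+\rho_I(v)/12)\,w_I$. Since $\rho_I(v)\le\delta$, we have $\log(1+\rho_I/12)\ge\rho_I/13$. In the first iteration $w_I$ remains equal to $1/M$. Consider the next $K$ updates, the last of which is performed only for the analysis. They use the speeds $v^1,\dots,v^K$. They end with $w_I\le2\nu$, by the first part of the proof of Lemma \ref{l_inv}. As $(1-\sigma)^K\ge(1-\sigma)\epsilon/(4\nu t_0)$, every run of either variant satisfies
\begin{align}
\label{length}
\sum_{k=1}^K\|v_I^k\|\le13\sqrt{\nu_I}\,\log\frac{2M\nu}{(1-\sigma)^K}\le13\sqrt{\nu_I}\,\Lambda\qquad\forall I\in\cI.
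\end{align}
Take $I=\{i\}$. Each call of $i$ in Step 5 of the deterministic variant uses up at least $\delta$ of this sum.

(iii) The vector $v^k$ is determined before the number $U_k$ of iteration $k$ is drawn. Given the past, the random test selects a member of $I$ with probability at most $\chi\max_{i\in I}v_i^k\le\chi\|v_I^k\|$. By \eqref{length}, the expected number of such iterations is at most $13\chi\sqrt{\nu_I}\,\Lambda$.

It remains to count the calls that are due only to $\ell_i\ge\delta$. For fixed $i$ and $0\le j<K$, let $Y_k=\exp(\chi\sum_{l=j+1}^kv_i^l)$ if $U_l\ge\chi v_i^l$ for all $j<l\le k$, and let $Y_k=0$ otherwise. Since $\max\{1-y,0\}e^y\le1$, this is a nonnegative supermartingale with $Y_j=1$. It reaches $e^{\chi\delta}=NK$ with probability at most $1/(NK)$. If $i$ is called in iteration $j$ and its next call is due only to $\ell_i\ge\delta$, then $Y$ does reach this level. Summing over $(i,j)$ shows that the expected number of such calls is at most one.
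\end{proof}

If only the number of calls is counted, smoothness of the objectives can be dropped.

\begin{corollary}
\label{c_rank}
Let each $f_i$ be convex and continuous on a compact convex set $X_i$ with nonempty interior, and let Assumption \ref{ass}(iii) hold. After a reformulation carried out separately in each subsystem, Theorems \ref{th_main} and \ref{th_alg} hold with $\nu_i=1+\rank B_i$.
\end{corollary}

\begin{proof}
Let $Y_i=\{(B_ix_i,\zeta_i):x_i\in X_i,\ f_i(x_i)\le\zeta_i\le1+\max_{X_i}f_i\}$. Problem \eqref{scp} is equivalent to minimizing $\sum_i\zeta_i$ subject to $(y_i,\zeta_i)\in Y_i$ and $\sum_iy_i=b$. In its affine hull, $Y_i$ is a convex body of dimension $1+\rank B_i$, and Assumption \ref{ass}(iii) carries over. The universal barrier of a convex body has parameter at most the dimension \cite{LeeYue:21}.
\end{proof}

The universal barrier may be expensive to evaluate, so this corollary bounds communication and not local work.

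\subsection{Practical Implementation}
\label{s_PI}

The coordinator does not need the primal variables. Between two calls we have $r_i=\kappa_i\bar r_i$, where $\bar r_i$ is the value at the last call and $\kappa_i$ is a product of the known factors $1-3v_i$. By \eqref{newton},
\[
\Delta x_i=-\bar H_i^{-1}P_i\xi_i,\qquad P_i=[B_i^T\ \ \bar g_i\ \ \bar r_i],\qquad\xi_i=(\Delta\ld,\ \Delta t_i,\ 3v_i\kappa_i).
\]
At a call, the subsystem factorizes $\bar H_i$ and sends the matrix $P_i^T\bar H_i^{-1}P_i$, of order $m+2$. With these matrices the coordinator writes $B\Delta x=0$ as a linear system for $\Delta\ld$ and computes every $v_i^+$. The matrix of this system is $\sum_iB_i\bar H_i^{-1}B_i^T$, as in \cite{NecSuy:09}. At the next call the subsystem receives $t_i$, $\ld$ and the sum of the vectors $\xi_i$ since its last call, from which it recovers $x_i$. In between, it neither computes nor communicates.

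The same algorithm can be started without solving any coupled problem. Let $x_i^c$ minimize $\phi_i$. Add a subsystem with $X_0=[0,2]$, $\phi_0=-\log(x_0(2-x_0))$, $B_0=b-Bx^c$ and $f_0=\Theta x_0$. Here $\Theta\ge1+|\langle\ld^*,B_0\rangle|$ for some optimal multiplier $\ld^*$ of \eqref{scp}. The point $x_0=1$, $x=x^c$, $\ld=0$ is admissible as soon as
\[
t_0\ge\delta^{-1}\max_{0\le i\le N}\big(\nabla f_i^T(\nabla^2\phi_i)^{-1}\nabla f_i\big)^{1/2},
\]
with the derivatives taken at that point. The output satisfies $b-Bx=x_0B_0$ and $f(x)+\Theta x_0\le f^*+\epsilon$, while duality gives $f(x)\ge f^*-(\Theta-1)x_0$. Hence $f(x)\le f^*+\epsilon$ and $\|Bx-b\|\le\epsilon\|B_0\|$. The numbers $\Theta$ and $t_0$ enter the bounds only through logarithms.

\section{Applications with Separable Structure}
\label{s_apl}

We return to the two applications of \cite{NecSuy:09}, under Assumption \ref{ass}(iii). In the first two subsections $L=\log(\nu t_0/\epsilon)$, with $\epsilon\le t_0/2$.

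\subsection{Distributed Model Predictive Control}

Consider $N$ interacting linear plants with convex quadratic costs, box constraints and prediction horizon $N_p$. If plant $i$ has $q_i$ states and inputs, then $\nu_i={\cal O}(N_pq_i)$. The analysis of \cite{NecSuy:09,TraNec:13} requires ${\cal O}(\sqrt{N_p\sum_jq_j}\,L)$ subproblems from every local controller. Algorithm \ref{alg} requires ${\cal O}(\sqrt{N_pq_i}\,L)$ factorizations from controller $i$, whatever the pattern and the strength of the interactions.

One may also take for $\cI$ all the balls of the interaction graph, so that $M\le N^2$. By Theorem \ref{th_alg}(iii), the expected number of rounds in which a neighborhood takes part is then, up to logarithms, the square root of its own barrier parameter.

\subsection{Network Optimization}

In the routing problem of \cite{XiaBoy:04,NecSuy:09}, $N$ commodities share $n$ links. Each commodity is a subsystem with a linear cost and a box, so $\nu_i=2n$. Each link is a scalar subsystem whose delay function satisfies \eqref{compat} with $\beta=3$ (Corollary 5.1 in \cite{NecSuy:09}), so $\nu_i=9/2$ by Lemma \ref{l_class}. The earlier bound is ${\cal O}(\sqrt{Nn}\,L)$ subproblems for each commodity and each link. With Algorithm \ref{alg}, each commodity is called ${\cal O}(\sqrt n\,L)$ times and each link ${\cal O}(L)$ times.

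\subsection{Sharpness of the Results}

\begin{proposition}
\label{p_sharp}
(i) There are problems with linear costs, $m=1$, $n_i\le2$ and $\nu_i=1$ with the following property. If all $t_i$ equal $t$, the central path between $t=1$ and $t=1/2$ has length $\Omega(\sqrt N)$ for the first subsystem.\\
(ii) For every group $I$ there are problems, with $t_0=1$, in which every central path that ends at accuracy $\epsilon$ has length at least $\sqrt{\nu_I/2}\,\log(1/(4\epsilon))$ for $I$.
\end{proposition}

\begin{proof}
(i) Put $n=N-1$. Let $X_1$ be the unit disk, $f_1=-n\,x_{1,2}$ and $B_1=(n,0)$. For $j\ge2$ let $X_j=[-1,1]$, $f_j=x_j$ and $B_j=1$. Take $b=0$ and all barriers equal to $-\log(1-\|x_i\|^2)$. The minimizer of $\langle y,x\rangle-t\log(1-\|x\|^2)$ is $-y/(t+\sqrt{t^2+\|y\|^2})$. The coupling equation therefore reads
\[
\frac{\ld}{t/n+\sqrt{(t/n)^2+1+\ld^2}}+\frac{1+\ld}{t+\sqrt{t^2+(1+\ld)^2}}=0,
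\]
and its first term is $-x_{1,1}$. As $n\to\infty$, its root converges to the unique root of the limiting equation. That root lies in $(-1,0)$ and is strictly increasing in $t$. Hence, for large $n$, the values of $x_{1,1}$ at $t=1$ and $t=1/2$ differ by at least a positive constant.

For $t\le1$ the optimality condition gives $1-\|x_1\|^2\le2/n$. Thus $\nabla^2\phi_1(x_1)$ is at least $n$ times the identity, and $v_1\ge\sqrt n\,|\dot x_{1,1}|$.

(ii) For $i\in I$ let $X_i=[0,1]^{n_i}$ with the logarithmic barrier, so that $\nu_i=2n_i$. Let $f_i$ be the sum of the coordinates and let $B_i=0$. At $t_i=1$ each coordinate exceeds $1/4$, and at an $\epsilon$-optimal point each is at most $\epsilon$. Now $\|v_I\|$ is at least the Euclidean speed of the vector of logarithms of these $\nu_I/2$ coordinates (compare \cite{NesTod:02}), and the claim follows.
\end{proof}

Part (ii) shows that Theorem \ref{th_main}(ii) is tight up to a constant factor once $\epsilon\le1/(8M\nu)$. Part (i) shows that the local property is false when all subsystems share one parameter.

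\begin{remark}
The proof of Lemma 4.1(ii) in \cite{NecSuy:09} bounds the variation of the gradient of the sum $\sum_id_i$ in terms of the largest $\nu_i$. The sum $\nu$ is needed there. In example (i), $\nabla^2d$ is of order $N$ and $\ld$ moves by a constant. For this reason our comparisons use $\sqrt\nu$, which is what Theorem 3.1 of \cite{NecSuy:09} gives for the whole problem.
\end{remark}

\section{Conclusions}

We have shown that the self-concordance theorem for augmented dual functions has a local form. With smoothing parameters chosen by feedback, the distance that a subsystem or a prescribed group travels along the central path is governed by its own barrier parameter, for any linear coupling. The corresponding algorithm keeps the order of the classical iteration bound. Each subsystem is called about as often as a short-step method would call it if it were alone, with the size of the whole problem appearing only inside the logarithm. The results are worst-case bounds in exact arithmetic. The constants have not been optimized, and the method has not been tested numerically.

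\end{document}
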